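\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{con}{Convention}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assump}[theorem]{Assumption}
\newtheorem{defin}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\hs}{\mathrm{HS}}
\newcommand{\ii}{\mathrm{i}}
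\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}}
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{Smallest singular value of polynomials in GUE matrices
at an arbitrary singularity of the Dyson equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a fixed matrix $P$ of noncommutative polynomials evaluated at
independent $N\times N$ GUE matrices. If the limiting singular value
distribution has no gap above zero, it gives mass of order $x^{1/\nu}$ to
$(0,x]$, where $\nu>1/2$ is a rational number determined by the matrix Dyson
equation. We prove that the smallest non-zero singular value is then of order
$N^{-\nu}$: the logarithm of their ratio stays bounded in $L^1$ as $N\to\infty$.
No flatness or stability assumption is made. This confirms the condition number
conjecture of Kr\"uger and Renfrew for all fixed polynomial models in complex
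Gaussian matrices. The analogous statement holds for the norms of unbounded
rational functions. The main step concerns square $P$ whose free limit has no
kernel: the expected logarithm of the modulus of the determinant is given by the
Fuglede--Kadison determinant up to a bounded error.
\end{abstract}

\section{Set-up and main results.}

Let $X=(X_1,\dots,X_g)$ be independent $N\times N$ GUE matrices with entries of
variance $1/N$. Let $s=(s_1,\dots,s_g)$ be free standard semicircular elements in
a tracial von Neumann algebra $(\mathcal M,\varphi)$. If $P$ is a matrix with
entries in $\CC\langle x_1,\dots,x_g\rangle$, then the singular value
distribution of $P(X)$ converges to that of $P(s)$. This class of models
contains complex Gaussian block matrices with a variance profile. It also
contains all polynomials in complex Ginibre matrices and their adjoints.

The limit is computed by linearization. A \emph{pencil} is a square matrix
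polynomial $L=L_0\otimes1+\sum_{i=1}^gL_i\otimes x_i$. For a Hermitian pencil
$H=A_0\otimes 1+\sum_iA_i\otimes x_i$ and a matrix $Z$ with $\im Z>0$, the matrix
$M(Z)=(\mathrm{id}\otimes\varphi)(H(s)-Z)^{-1}$ solves the matrix Dyson equation
\begin{equation}\label{MDE}
-M^{-1}=Z-A_0+\cS[M],\qquad \cS[M]=\sum_{i=1}^gA_iMA_i .
\end{equation}
It is the only solution with $\im M>0$, see \cite{HRS}. Kolupaiev \cite{Kol} and
Kr\"uger and Renfrew \cite{KR} found that zero blocks in a variance profile
produce anomalous power singularities of the solution. In \cite{KR} it was
conjectured that, for a wide class of ensembles, the smallest singular value is
comparable to the $1/N$-quantile of the limiting distribution. We prove this for
polynomials in GUE matrices, whatever the singularity is.

\begin{con}
The trace $\tr$ on coefficient matrices is not normalized. For a matrix $T$ of
operators affiliated with $\mathcal M$ we denote by $\mu_T$ the spectral measure
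of $|T|$ with respect to $\tr\otimes\varphi$. For square $T$ we set
$\log\Delta(T)=\int\log x\,d\mu_T(x)$.
\end{con}

\begin{con}
All polynomials are fixed. The positive constants $c,C,N_0$ may depend on them,
but never on $N$, and may differ between occurrences. We write $a\asymp b$ if
$cb\le a\le Cb$, also for positive matrices.
\end{con}

\begin{defin}
A square matrix polynomial $P$ is \emph{full} if $P(s)$ has trivial kernel, so
that $P(s)^{-1}$ exists as an affiliated operator. A \emph{rational matrix} is an
expression $R=UL^{-1}U'$, where $L$ is a full pencil and $U,U'$ are constant
rectangular matrices.
\end{defin}

By \cite{MSY}, the scalar rational matrices evaluated at $s$ form a skew field,
the free field, and the von Neumann rank of $P(s)$ equals the inner rank of $P$.
In Lemma \ref{l_exp} we check that if $R(s)$ is unbounded, then there is a
rational number $\nu=\nu(R)>1/2$ such that
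\begin{equation}\label{f_nu}
\mu_{R(s)}\big((x,\infty)\big)\asymp x^{-1/\nu},\qquad x\ge1 .
\end{equation}
We now state the results.

\begin{theorem}\label{t_main}
Let $R=UL^{-1}U'$ be a rational matrix such that $R(s)$ is unbounded, and let
$\nu=\nu(R)$. For $N\ge N_0$ the matrix $L(X)$ is almost surely invertible and
\begin{equation}\label{f_main}
\E\,\Big|\log\frac{\|R(X)\|}{N^{\nu}}\Big|\le C .
\end{equation}
Moreover, for each $K\in[1,N]$, with probability at least $1-Ce^{-cK^2}$ the
number of singular values of $R(X)$ larger than $(N/K)^\nu$ lies between $cK$ and
$CK$.
\end{theorem}

\begin{cor}\label{cor_main}
Let $P$ be a matrix polynomial, possibly rectangular, such that
$\mu_{P(s)}((0,x])>0$ for all $x>0$. Then $\mu_{P(s)}((0,x])\asymp x^{1/\nu}$ on
$(0,1]$ for a rational $\nu>1/2$. For $N\ge N_0$ the smallest non-zero singular
value $\sigma_N$ of $P(X)$ satisfies
\[
\E\,\big|\log(N^\nu\sigma_N)\big|\le C,\qquad
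\E\log\frac{\|P(X)\|}{\sigma_N}=\nu\log N+O(1).
\]
In particular, $N^\nu\sigma_N$ is tight in $(0,\infty)$.
\end{cor}

The upper bound on $\|R(X)\|$ is deduced from the following result.

\begin{theorem}\label{t_det}
For every full matrix polynomial $P$ and $N\ge N_0$, the quantity
\[
\cE_N(P):=\E\log|\det P(X)|-N\log\Delta(P(s))
\]
satisfies $|\cE_N(P)|\le C$.
\end{theorem}

For the staircase profile of \cite{Kol} with $n\times n$ constant blocks the
density behaves as $|E|^{-\frac{n-1}{n+1}}$, so the condition number is of order
$N^{(n+1)/2}$. The exponent $\nu$ is also known for all block profiles with
support \cite{KR}, and for full Hermitian pencils without constant term, see
\cite[\S1.4]{Kar}. Corollary \ref{cor_main} applies equally to $P-z$ for any
fixed $z\in\CC$. Hence it covers spectral edges, cusps and their combinations.
For example, the exponents of $2-x_1$ and $1-(x_2+\ii x_3)/\sqrt2$ are $2/3$ and
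$3/4$. The number $2\nu-1$ is additive for products of free factors, because the
$S$-transform is multiplicative. So the product of these two polynomials has
smallest singular value of order $N^{-11/12}$.

The sharp scale was previously known in special models, including the Ginibre
ensemble \cite{Ed}, its shifts \cite{CES} and its products \cite{KZ}. Ebke and
Kr\"uger \cite{EK} computed the microscopic density for Gaussian profiles with two
and three block rows. For general polynomials the smallest singular value has been
studied in order to prove convergence to the Brown measure, where a polynomial
loss is harmless. This was done for quadratic polynomials in \cite{CGH}, for
arbitrary GUE polynomials in \cite{CKMYZ}, and for non-Gaussian entries in
\cite{Han}. The last two papers also work with irreducible pencils, as we do in
Section \ref{s_irr}.

We determine the order of $\sigma_N$, not its limit law, and the constants in the
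three statements above are not claimed to be uniform in the coefficients. The
complex symmetry class matters. Theorems \ref{t_main} and \ref{t_det} fail for GOE
matrices, since $X_1X_2-X_2X_1$ is then singular for every odd $N$.

The proof starts from the asymptotics $|m_k(z)|\asymp|z|^{1-2k/(n+1)}$ of
\cite{Kol}. They show that the numbers $\eta\im m_k(\ii\eta)$ have different orders
for different $k$. We replace $\ii\eta$ by a matrix made of fractional powers,
chosen so that all these orders become equal. In Section \ref{s_local} we prove a
local law which is optimal for such spectral parameters. In Section \ref{s_curve}
we construct them for an arbitrary full pencil. A local law cannot exclude a bounded
number of very small singular values. For irreducible pencils we exclude them in
Section \ref{s_irr} by integration by parts. In Section \ref{s_end} we remove the
irreducibility assumption, using that the determinant of a block triangular
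matrix depends only on its diagonal blocks.

\section{Local law for a matrix-valued spectral parameter.}\label{s_local}

In this section $H$ is any Hermitian $n\times n$ pencil, and the constants depend
only on $n$. On $M_n\otimes M_N$ we use the partial traces
$\langle\cdot\rangle=\mathrm{id}\otimes N^{-1}\Tr$ and
$\tr_1=\tr\otimes\,\mathrm{id}$, and we identify $B\in M_n$ with $B\otimes I$. The
norm $\|\cdot\|_2$ is the Hilbert--Schmidt norm for the traces $\tr$ on $M_n$ and
$N^{-1}\Tr$ on $M_N$. Note that $\|\tr_1T\|_2\le\sqrt n\|T\|_2$ and
$\tr_1(BT)=\tr_1(TB)$ for $B\in M_n$. For $Y>0$ set
\[
V(Y)=\im M(\ii Y),\qquad V_N(Y)=\im\big\langle(H(X)-\ii Y)^{-1}\big\rangle .
\]

\begin{prop}\label{p_local}
Let $t>0$ and $V(Y)\ge tY^{-1}$. Then
$\frac12V(Y)\le V_N(Y)\le\frac32V(Y)$ with probability at least
$1-Ce^{-c(Nt)^2}$.
\end{prop}

We interpolate between $s$ and $X$. Such interpolations are used in
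\cite{CGP,BBH}, and the martingale point of view is close to the method of random
characteristics \cite{SW}. For a deterministic Hermitian tuple $X$, $\tau\in[0,1]$
and $\im Z>0$ consider the equation
\begin{equation}\label{f_hyb}
M=\langle G\rangle,\qquad G=\big(H(X)-Z-\tau\cS[M]\big)^{-1}.
\end{equation}
By \cite[Theorem 2.1]{HRS}, applied in $M_n\otimes M_N$, it has a unique solution
$M=M(X,\tau,Z)$ with $V:=\im M>0$. Put $\cC[B]=\langle GBG\rangle$. Step 1 below
shows that $1-\tau\cS\cC$ is invertible. By the implicit function theorem, $M$ is
smooth in all variables and holomorphic in $Z$. Define
\[
\Psi(X,\tau,Z)=\log\det G^{-1}+\frac{N\tau}2\tr M\cS[M].
\]
The eigenvalues of $G^{-1}$ lie in the lower half-plane, which fixes the branch.
Equation \eqref{f_hyb} makes this expression stationary in $M$. Hence, for a
Hermitian tuple $h$ and $\hat h=\sum_iA_i\otimes h_i$,
\begin{equation}\label{f_der}
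d_Z\Psi[B]=-N\tr MB,\qquad \partial_\tau\Psi=-\frac N2\tr M\cS[M],\qquad
\partial_h\Psi=N\tr\langle G\hat h\rangle .
\end{equation}
We have $\Psi(X,0,Z)=\log\det(H(X)-Z)$ and $M(0,1,Z)=M(Z)$. Also
$\re\Psi(0,1,Z)=N\log\Delta(H(s)-Z)$. Indeed, both sides have the same derivative
in $Z$, and their difference vanishes as $Z=\ii y$, $y\to\infty$.

Let $\E_h$ be the expectation over a GUE tuple $h$, and let
$\cL=-\partial_\tau+\frac12\E_h\partial_h^2$.

\begin{lemma}\label{l_key}
Let $\tau>0$, $Y=\im Z$ and $V\ge tY^{-1}$. Let $\lambda_1,\dots,\lambda_n\ge0$ be
the eigenvalues of $V\cS[V]$ and set
\[
w=\sum_{a=1}^n\frac{\sqrt{t\lambda_a/\tau}}{t+\tau\lambda_a}.
\]
Then
\begin{equation}\label{f_key}
\begin{gathered}
\E_h\|V^{-1/2}(\partial_hM)V^{-1/2}\|_2^2\le\frac{Cw}{(Nt)^2},\qquad
|\cL\Psi|\le\frac{Cw}{Nt},\\
\|V^{-1/2}(\cL M)V^{-1/2}\|_2\le\frac{Cw}{(Nt)^2}.
\end{gathered}
\end{equation}
\end{lemma}

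Two properties of $w$ will be used. For fixed $t$ and $\lambda_a$ we have
$\int_0^\infty w\,d\tau\le\pi n$. Furthermore, $w$ changes by a bounded factor when
$t$ and $V$ are replaced by comparable quantities. The reason is that the ordered
eigenvalues of a product of two non-negative matrices are monotone in each factor.

\pf{Lemma \ref{l_key}} The statement is invariant under a simultaneous congruence
of $H$ and $Z$, so we may assume $V=I$. Then $Y\ge t$, and the $\lambda_a$ are the
eigenvalues of $\Sigma=\sum_{i\ge1}A_i^2$. Set
\[
W=Y+\tau\Sigma,\qquad W_0=t+\tau\Sigma\le W,\qquad r=\tr(\Sigma W_0^{-2}),\qquad
\hat G=W^{1/2}GW^{1/2}.
\]
Then $tr\le w$ and $\sqrt{tr/\tau}\le w$. Since $\im G^{-1}=-W$, we have
\begin{equation}\label{f_ward}
\|\hat G\|\le1,\qquad G-G^*=2\ii\,GWG^*,\qquad
\langle GWG^*\rangle=\langle G^*WG\rangle=I .
\end{equation}

\textbf{Step 1. An energy identity.} For $\xi\in M_n$ define
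\begin{gather*}
\xi'=\cC[W\xi],\qquad B=(1-\tau\cS\cC)[W\xi]=W\xi-\tau\cS[\xi'],\\
D=W^{1/2}(\xi G-G^*\xi')W^{1/2},\qquad E_i=A_i\xi-\xi'A_i .
\end{gather*}
By \eqref{f_ward} and the definition of $\xi'$ we have
$\|D\|_2^2=\tr\xi^*W\xi-\tr\xi'W\xi'^*$. Also
\[
\tau\sum_i\|E_i\|_2^2=\tau\tr\xi^*\Sigma\xi+\tau\tr\xi'\Sigma\xi'^*
-2\re\tr\xi^*(W\xi-B).
\]
Adding these relations we obtain
\begin{equation}\label{f_energy}
\mathsf e^2:=\|D\|_2^2+\tau\sum_i\|E_i\|_2^2+\|Y^{1/2}\xi\|_2^2
+\|\xi'Y^{1/2}\|_2^2=2\re\tr\xi^*B .
\end{equation}
As $\|\xi\|_2\le t^{-1/2}\mathsf e$, it follows that
$\mathsf e\le2t^{-1/2}\|B\|_2$. In particular $1-\tau\cS\cC$ is invertible.

\textbf{Step 2. The energy controls the fluctuation.} We claim that
\begin{equation}\label{f_fd}
\sum_i\|\tr_1(A_iGW\xi G)\|_2^2\le Cr\,\mathsf e^2 .
\end{equation}
The middle identity in \eqref{f_ward} gives
\[
GW\xi G=W^{-1/2}\Big(\hat G+\frac1{2\ii}\Big)DW^{-1/2}+\frac1{2\ii}(G\xi'-\xi G).
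\]
The first term contributes at most $Cr\|D\|_2^2$ to \eqref{f_fd}, because
\[
\sum_i\|W^{-1/2}A_iW^{-1/2}\|_2^2\le\sum_i\tr(W_0^{-1}A_iW_0^{-1}A_i)\le r .
\]
For the second term, $\tr_1(A_i(G\xi'-\xi G))=-\tr_1(E_iG)$. With $Q=tW_0^{-1}$ we
split
\[
E_i=(1-Q)E_i+QE_i(1-Q)+QA_i\xi Q-Q\xi'A_iQ .
\]
Since $W_0^{-1}(1-Q)^2\le\tau\Sigma W_0^{-2}$, \eqref{f_ward} shows that
$\|G(1-Q)\|_2^2$ and $\|(1-Q)G\|_2^2$ are at most $n\tau r$. Together with
$\tau\sum_i\|E_i\|_2^2\le\mathsf e^2$ this bounds the contribution of the first two
summands by $Cr\mathsf e^2$. The same bound for the last two follows from
\[
\sum_i\|QA_i\|_2^2=t^2r,\qquad \|\xi\|_2^2+\|\xi'\|_2^2\le\mathsf e^2/t,\qquad
\|G\|_2^2\le n/t .
\]

\textbf{Step 3. Proof of \eqref{f_key}.} For $T\in M_n\otimes M_N$ we have
\begin{equation}\label{f_gue}
\E_h|\tr\langle T\hat h\rangle|^2=N^{-2}\sum_i\|\tr_1(A_iT)\|_2^2,\qquad
\E_h\hat hT\hat h=\cS[\langle T\rangle].
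\end{equation}
Let $\beta=\langle G\hat hG\rangle$. Differentiation of \eqref{f_hyb} gives
$(1-\tau\cC\cS)[\partial_hM]=-\beta$. Both $\cC$ and $\cS$ are symmetric for the
bilinear form $\tr(BB')$. Therefore, with $B$ and $\xi$ related as in Step 1,
$\tr(B\,\partial_hM)=-\tr\langle GW\xi G\hat h\rangle$. Letting $B$ run over a basis,
we get from Steps 1 and 2
\begin{equation}\label{f_dM}
\E_h\|\partial_hM\|_2^2\le\frac{Cr}{N^2t}.
\end{equation}
This proves the first bound.

Next, \eqref{f_der} and \eqref{f_gue} give
$\cL\Psi=\frac N2\E_h\tr(\partial_hM\cdot\tau\cS[\beta])$. Let $b\in M_n$,
$\|b\|\le1$. Since $\cS$ is completely positive and $\tau\cS[I]\le W$, we can write
$\tau\cS[b]=W^{1/2}b'W^{1/2}$ with $\|b'\|\le1$. Hence
\begin{align*}
N^2\,\E_h|\tr(b\,\tau\cS[\beta])|^2
&=\sum_i\|\tr_1(W^{-1/2}A_i\cdot GW^{1/2}\cdot b'\hat G)\|_2^2\\
&\le C\tr(W^{-1}\Sigma)\le C/\tau .
\end{align*}
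By \eqref{f_dM} and the Cauchy--Schwarz inequality,
$|\cL\Psi|\le C(Nt)^{-1}\sqrt{tr/\tau}$. This is the second bound.

Finally, $\im(Z+\zeta tb)>0$ for $|\zeta|<1$. For $|\zeta|\le1/2$, Harnack's
inequality shows that the imaginary part of $M(X,\tau,Z+\zeta tb)$ lies between
$I/3$ and $3I$. The second bound therefore applies at these points with $t/6$ in
place of $t$. The function $\cL\Psi$ is holomorphic in $\zeta$, with derivative
$-Nt\tr(b\,\cL M)$ at zero. Cauchy's estimate gives the third bound.\epf

\pf{Proposition \ref{p_local}} Let $X_\theta$, $0\le\theta\le1$, be a tuple of
Hermitian Brownian motions which starts at $0$ and ends at $X$. Write $M_\theta$,
$V_\theta$, $\Psi_\theta$ for the values at $(X_\theta,1-\theta,\ii Y)$. Thus
$V_0=V(Y)$ and $V_1=V_N(Y)$. Set
\[
\Xi_\theta=V_0^{-1/2}(M_\theta-M_0)V_0^{-1/2},\qquad
\theta_*=\inf\{\theta:\|\Xi_\theta\|\ge1/2\}\wedge1 .
\]
Up to time $\theta_*$ we have $\frac12V_0\le V_\theta\le\frac32V_0$. Hence Lemma
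\ref{l_key} applies with $t/2$, and $\int_0^{\theta_*}w\,d\theta\le C$. By It\^o's
formula, both the total drift and the quadratic variation of the stopped process
$\Xi$ are at most $C(Nt)^{-2}$. The exponential martingale inequality gives the
first of the following bounds, which is trivial when $Nt$ is bounded:
\begin{equation}\label{f_stop}
\Pp(\theta_*<1)\le Ce^{-c(Nt)^2},\qquad \|\E\,\Xi_{\theta_*}\|\le\frac C{(Nt)^2},
\qquad|\E\Psi_{\theta_*}-\Psi_0|\le\frac C{Nt}.
\end{equation}
It proves the proposition. The other two bounds, which we record for later use,
follow by optional stopping. Here the gradient of $\Psi$ is bounded because
$\|G\|\le\|Y^{-1}\|$.\epf

\section{Power laws for the solution of (\ref{MDE}) and the choice of the spectral
parameter.}\label{s_curve}

Let $T$ be a matrix, or a matrix of affiliated operators. Let $\Tr$ be the usual
trace in the first case and $\tr\otimes\varphi$ in the second. We set
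\[
\Theta(T)=\Tr\frac{T^*T}{1+T^*T},\qquad
\Lambda(T)=\Tr\log(1+T^*T)=2\int_0^1\Theta(\delta T)\frac{d\delta}\delta .
\]
The Ky Fan inequalities for singular values \cite{FK} give
\begin{equation}\label{f_fan}
\Theta(T+T')\le C\big(\Theta(T)+\Theta(T')\big),\qquad
\Theta(aTb)\le\max(1,\|a\|\|b\|)^2\,\Theta(T).
\end{equation}
In particular, $\Theta$ of a block matrix is comparable to the sum of $\Theta$ over
its blocks. For $0<\varepsilon\le1$ we also have
\begin{equation}\label{f_count}
\Theta(\varepsilon T)-2\varepsilon^2\Theta(T)\le\Tr\mathbf 1_{(1,\infty)}(|T|)
\le2\Theta(T).
\end{equation}

From now on $L$ is a full pencil, $R=UL^{-1}U'$, and
\[
H=\begin{pmatrix}0&L\\L^*&0\end{pmatrix},\qquad
Y_*=\begin{pmatrix}U'U'^*&0\\0&U^*U\end{pmatrix}.
\]
The non-zero singular values of $Y_*^{1/2}H^{-1}Y_*^{1/2}$ are those of $R$, taken
twice. Let $Y=JJ^*>0$, where $J$ may be rectangular, and let $\cR=J^*H^{-1}J$. Then
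$J^*(H-\ii Y)^{-1}J=\cR(1-\ii\cR)^{-1}$, and hence
\begin{equation}\label{f_flow}
f(Y):=\tr YV(Y)=\Theta(\cR(s)),\qquad F(Y):=N\tr YV_N(Y)=\Theta(\cR(X)).
\end{equation}
The last equality requires $L(X)$ to be invertible. If this holds almost surely,
then $|\det(H-\ii Y)|=|\det H|\,|\det(1-\ii\cR)|$ and its analogue for $\Delta$ give
\begin{equation}\label{f_link}
\E\Lambda(\cR(X))=N\Lambda(\cR(s))+2\cE_N(H-\ii Y)-4\cE_N(L).
\end{equation}

The next lemma is a form of the algebraicity result of \cite{SS}. It also shows
that $\Lambda(\cR(s))$ and $\log\Delta(L(s))$ are finite.

\begin{lemma}\label{l_exp}
If $R(s)\ne0$, there is a rational $\nu=\nu(R)\ge1/2$ such that
$\Theta(\eta R(s))\asymp\eta^{1/\nu}$ for $0<\eta\le1$. If $R(s)$ is unbounded, then
$\nu>1/2$ and \eqref{f_nu} holds.
\end{lemma}

\pf{Lemma \ref{l_exp}} By uniqueness in \eqref{MDE}, the function $V(Y)$ is
semialgebraic. So is $2\Theta(\eta R(s))=\lim_{\delta\downarrow0}f(\eta Y_*+\delta)$.
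This positive function tends to zero with $\eta$, so it is asymptotic to a multiple
of a positive rational power of $\eta$. As $\eta\downarrow0$, the ratio
$\eta^{-2}\Theta(\eta R(s))$ increases to $\Tr|R(s)|^2$. Hence $\nu\ge1/2$, with
equality exactly when $R(s)$ is square integrable. A square integrable element of the
free field generated by $s$ is bounded \cite[Theorem 1.1]{Miy}. For $\nu>1/2$ we get
\eqref{f_nu} from \eqref{f_count} with a small fixed $\varepsilon$.\epf

\begin{defin}
A \emph{balanced curve} for $H$ is a family $Y_t=J_tJ_t^*$, $0<t\le1$, such that
$V(Y_t)\asymp tY_t^{-1}$. Here $J_t=Jt^y$, the matrix $J$ is invertible and $y$ is
real and diagonal. We write $\cR_t=J_t^*H^{-1}J_t$.
\end{defin}

The main results of this section are the following two propositions.

\begin{prop}\label{p_curve}
Let $R(s)\neq0$ and $\nu=\nu(R)$. There is a balanced curve such that
$b_t:=t^{\nu/2}J_t^{-1}Y_*^{1/2}$ is bounded and
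\begin{equation}\label{f_tail}
\Theta(\delta\cR_t(s))\le C\delta^ct,\qquad 0<\delta,t\le1 .
\end{equation}
In particular $\Lambda(\cR_t(s))\le Ct$.
\end{prop}

\begin{prop}\label{p_det}
For every balanced curve and $1/N\le t\le1$ we have
\[
\E F(Y_t)^4\le C(Nt)^4,\qquad|\cE_N(H-\ii Y_t)|\le C .
\]
\end{prop}

\pf{Proposition \ref{p_curve}} Put $\nu(0)=-\infty$. By \eqref{f_fan}, the sets
$\{\nu(\cdot)\le\lambda\}$ are linear subspaces of the free field. Therefore
$\nu(\cdot)$ takes finitely many values on the span of the entries of $H(s)^{-1}$.
Choose $q\in\mathbb N$ such that all finite values lie in $\frac2q\mathbb Z$. For
vectors $e,e'$ write $\nu(e,e')=\nu(e^*H^{-1}e')$.

Call a basis $(e_a)$ with weights $y_a\in\frac1q\mathbb Z$ \emph{admissible} if
\[
y_a+y_b\ge\nu(e_a,e_b)\ \text{ for all }a,b,\qquad
\operatorname{ran}Y_*\subset\operatorname{span}\{e_a:y_a\le\nu/2\}.
\]
Admissible bases exist. Indeed, give weight $\nu/2$ to a basis of
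$\operatorname{ran}Y_*$ and complete it by vectors of large weight.

The matrix $(e_a^*H(s)^{-1}e_b)$ is invertible. By a dimension count and the
Frobenius--K\"onig theorem, there is a permutation $\pi$ for which all entries
$(a,\pi(a))$ are non-zero. Hence $\sum_ay_a>0$, and we can choose an admissible basis
with minimal $\sum_ay_a$. Let $J$ have columns $e_a$ and let
$y=\operatorname{diag}(y_a)$.

The second admissibility condition says that $b_t$ is bounded. The first gives
\eqref{f_tail}, since the entries of $\cR_t$ are $t^{y_a+y_b}e_a^*H^{-1}e_b$. In the
rest of the proof $\cR_t$ is evaluated at $s$. The matrix
\[
t^{-1}J_t^*V(Y_t)J_t=t^{-1}(\mathrm{id}\otimes\varphi)\frac{\cR_t^2}{1+\cR_t^2}
\]
is bounded and semialgebraic, so it converges as $t\to0$. It remains to show that
the limit is invertible.

Assume that the limit annihilates a unit vector $x$. Then
$\Tr|\cR_t(1-\ii\cR_t)^{-1}x|^2=o(t)$. By \eqref{f_count} and \eqref{f_tail}, the
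spectral projection of $|\cR_t|$ on $(\lambda,\infty)$ has trace at most
$C\lambda^{-c}t$ for $\lambda\ge1$. Splitting $\cR_tx$ by this projection gives
\[
\Theta(\cR_tx)\le C\lambda^{-c}t+(1+\lambda^2)\,o(t).
\]
Thus $\Theta(\cR_tx)=o(t)$. The vectors with this property form a subspace. It is
invariant under $u^y$ for every $u>0$, because $\cR_{ut}=u^y\cR_tu^y$. So we may take
$x$ to be an eigenvector of $y$.

Choose $b$ with $x_b\ne0$ and put $e=Jx$. Then $\nu(e_a,e)<y_a+y_b$ for all $a$, and
consequently $\nu(e,e)<2y_b$. By the choice of $q$, we may replace $e_b$ by $e$ and
$y_b$ by $y_b-1/q$, and the basis remains admissible. This contradicts
minimality.\epf

\pf{Proposition \ref{p_det}} We have
$F(Y)=\Tr\big(1+(Y^{-1/2}H(X)Y^{-1/2})^2\big)^{-1}\le CN$. Comparison of singular
values shows that $F(Y)\le\lambda^2F(Y')$ if $Y\le\lambda Y'$ and $\lambda\ge1$. Hence
$F(Y_t)\le u^CF(Y_{ut})$ for $1\le u\le1/t$. Proposition \ref{p_local} at $Y_{ut}$
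gives
\[
\Pp\big(F(Y_t)>Cu^{C+1}Nt\big)\le Ce^{-cu^2}.
\]
For $u>1/t$ this event is empty. The moment bound follows.

Let $\cE(t)=\cE_N(H-\ii Y_t)$. By \eqref{f_der},
\[
t\cE'(t)=2N\tr\big(yJ_t^*(\E V_N(Y_t)-V(Y_t))J_t\big).
\]
In the notation of the proof of Proposition \ref{p_local} we have
$V_N(Y_t)-V(Y_t)=(V_{\theta_*}-V_0)+(V_1-V_{\theta_*})\mathbf 1_{\theta_*<1}$. So
\eqref{f_stop} and the moment bound imply
\[
|t\cE'(t)|\le\frac C{Nt}+C\,\E\big[(F(Y_t)+Nt)\mathbf 1_{\theta_*<1}\big]
\le\frac C{Nt}.
\]
Integration gives $|\cE(t)-\cE(1)|\le C$ for $t\ge1/N$. At $t=1$ the spectral
parameter is fixed, so $|\re\Psi_\theta|\le CN(1+\sum_i\|(X_\theta)_i\|)$. The first
and the third bounds in \eqref{f_stop} then show that $|\cE(1)|\le C$.\epf

\section{Proof of Theorem \ref{t_det} for irreducible pencils.}\label{s_irr}

In this section $L$ is a full $n\times n$ pencil, $\nu=\nu(L^{-1})\ge1/2$ and
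$N\ge N_0$. We impose the following assumption, which is removed in Section
\ref{s_end}.

\begin{assump}\label{a_irr}
The matrices $L_1,\dots,L_g$ are not all zero, and
$\dim\sum_{i=0}^gL_i\cV>\dim\cV$ for every subspace $0\ne\cV\ne\CC^n$.
\end{assump}

Passing to orthogonal complements, we see that $L^*$ satisfies it as well. The main
intermediate result is a small ball estimate on the optimal scale.

\begin{prop}\label{p_wegner}
Under Assumption \ref{a_irr} there is an event $\Omega$ with
$\Pp(\Omega)\ge1-Ce^{-cN}$ such that the smallest singular value $\sigma$ of $L(X)$
satisfies
\[
\Pp\big(\Omega\cap\{\sigma\le\varepsilon N^{-\nu}\}\big)\le C\varepsilon,\qquad
0<\varepsilon\le1 .
\]
\end{prop}

We identify $v\in\CC^n\otimes\CC^N$ with an $n\times N$ matrix. Then
$L(X)v=L_0v+\sum_{i\ge1}L_ivX_i^T$, and $vv^*$ is an $n\times n$ matrix. The first
lemma is proved by a net argument of the kind used for tall random matrices
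\cite{LPRT}.

\begin{lemma}\label{l_net}
There is an event $\Omega$ with $\Pp(\Omega)\ge1-Ce^{-cN}$ on which all
$\|X_i\|\le3$, and every unit vector $v$ with $\|L(X)v\|\le c$ or $\|L(X)^*v\|\le c$
satisfies $vv^*\ge cI$.
\end{lemma}

\pf{Lemma \ref{l_net}} We work on the event that all $\|X_i\|\le3$, so that
$\|L(X)\|\le C$. It suffices to treat $L$, and to show that $\|L(X)v\|\ge c_k>0$ for
all unit $v$ of rank $k\le n-1$. We use induction on $k$.

If the $k$-th singular value of $v$ is below a small $\delta>0$, the claim follows
from the case $k-1$. For $k=1$ this situation does not occur. For the remaining $v$,
Assumption \ref{a_irr} and compactness of the Grassmannian show that
$\sum_{i\ge0}L_ivv^*L_i^*$ has at least $k+1$ eigenvalues larger than $c\delta^2$. Let
$\Gamma_v=\sum_{i\ge1}L_ivv^*L_i^*$, and fix $\delta'>0$ much smaller than $\delta$.

\textbf{(1)} Suppose that $\Gamma_v$ has at most $k$ eigenvalues larger than
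$\delta'^2$. By a dimension count there is a unit $b\in\CC^n$ with
$b^*\Gamma_vb\le\delta'^2$ and $\|b^*L_0v\|^2\ge c\delta^2-\delta'^2$. Then
$\|L(X)v\|\ge c\delta-C\delta'>0$.

\textbf{(2)} Otherwise, fix $v$ and multiply $L(X)v$ on the right by an isometry onto
$\ker v$. We obtain $N-k$ independent centred complex Ga\"ussian columns with
covariance $\Gamma_v/N$. Hence
\[
\Pp(\|L(X)v\|\le\varepsilon)\le(C\varepsilon)^{2(k+1)(N-k)} .
\]
The set of these $v$ contains an $\varepsilon$-net of size at most
$(C/\varepsilon)^{2k(N+n)}$. For a small fixed $\varepsilon$, the union bound shows
that $\|L(X)v\|\ge\varepsilon$ on the whole set, outside an event of probability
$Ce^{-cN}$.\epf

\begin{lemma}\label{l_scalar}
Under Assumption \ref{a_irr}, $Y_t=t^\nu I$ is a balanced curve.
\end{lemma}

\pf{Lemma \ref{l_scalar}} Let $\sigma_j$ be the singular values of $L(X)$, with left
and right singular vectors $u_j,v_j$. Then
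\[
V_N(\eta I)=\frac1N\sum_j\frac\eta{\sigma_j^2+\eta^2}
\begin{pmatrix}u_ju_j^*&0\\0&v_jv_j^*\end{pmatrix}.
\]
Let $\eta\le1$. On $\Omega$, Lemma \ref{l_net} gives $V_N\ge c\tr V_N-C\eta$, and
$\|L(X)\|\le C$ gives $V_N\ge c\eta$. Hence $V_N\ge c\tr V_N$. We let $N\to\infty$ at
fixed $\eta$ and use Proposition \ref{p_local} to get
$V(\eta I)\asymp\tr V(\eta I)\cdot I$. Finally,
$\eta\tr V(\eta I)=2\Theta(\eta L(s)^{-1})\asymp\eta^{1/\nu}$.\epf

\pf{Proposition \ref{p_wegner}} Put $\eta=N^{-\nu}$, $\kappa=(\sqrt N\eta)^{-1}\ge1$
and $F=F(\eta I)$. By Lemma \ref{l_scalar} and Proposition \ref{p_det},
$\E F^4\le C$.

The tuple $\sqrt NX$ is a standard Gaussian vector in the space of Hermitian tuples
with scalar product $\sum_i\Tr h_ih_i'$. In this proof all derivatives are taken
with respect to $\sqrt NX$, and $(e_\alpha)$ is an orthonormal basis of this space.
The norm $\|\cdot\|_\hs$ is not normalized. Define
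\[
\tilde H=H(X)/\eta,\qquad\cG=(\tilde H-\ii)^{-1},\qquad Q=\tr_1\im\cG\ge0,
\qquad\Pi h=(Qh_iQ)_{i=1}^g .
\]
The operator $\Pi$ is symmetric, and $\Tr Q=\|\cG\|_\hs^2=F$. As
$\partial_\alpha\cG=-\kappa\,\cG\hat e_\alpha\cG$ and
$\sum_\alpha\|\cG\hat e_\alpha\cG\|_\hs^2\le CF^2$, we have
\begin{equation}\label{f_Pi}
\sum_\alpha\|\partial_\alpha Q\|_\hs^2\le C\kappa^2F^2,\qquad
\|\Pi\|_\hs^2\le CF^4,\qquad
\sum_\alpha\|\partial_\alpha\Pi\|_\hs^2\le C\kappa^2F^4 .
\end{equation}
Consider the smooth convex function $\Phi=\Tr\sqrt{\tilde H^2+\varepsilon^2}$. Each
of the $g$ components of its gradient has operator norm at most $C\kappa$, uniformly
in $\varepsilon$. We estimate from both sides the non-negative quantity
\[
\mathcal H=\sum_\alpha d^2\Phi[p_\alpha,p_\alpha],\qquad p_\alpha=\Pi e_\alpha .
\]

\textbf{Part 1. Upper bound.} Let $\phi_\alpha=d\Phi[p_\alpha]$. Then
$\sum_\alpha\phi_\alpha^2=\|\Pi\nabla\Phi\|_\hs^2\le C\kappa^2F^4$. By the symmetry of
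$\Pi$,
\begin{equation}\label{f_H}
\mathcal H=\sum_\alpha d\phi_\alpha[p_\alpha]
-d\Phi\Big[\sum_\alpha(\partial_\alpha\Pi)p_\alpha\Big].
\end{equation}
The argument of $d\Phi$ in the last term has trace norm at most
\[
C\|Q\|\sum_\alpha\|\partial_\alpha Q\|_\hs\|p_\alpha\|_\hs\le C\kappa F^4 .
\]
So this term is bounded by $C\kappa^2F^4$. For the first term we use Gaussian
integration by parts together with the $L^2$ bound for the divergence
\cite[\S1.3]{Nu}. For a function $\phi$ and a vector field $p$ they give
\[
|\E\,d\phi[p]|^2\le\E\phi^2\cdot\E\big(\|p\|_\hs^2+\|dp\|_\hs^2\big).
\]
Summing over $\alpha$ with the Cauchy--Schwarz inequality and \eqref{f_Pi}, we obtain
from \eqref{f_H} that $\E\mathcal H\le C\kappa^2$.

\textbf{Part 2. Lower bound.} Assume that $\Omega$ holds and
$\sigma\le\varepsilon\eta$. Let $u,v$ be unit left and right singular vectors
corresponding to $\sigma$. Then $(u,0)$ and $(0,v)$ lie in the spectral subspace of
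$\tilde H$ for $[-\varepsilon,\varepsilon]$. On this interval the second derivative of
$\sqrt{x^2+\varepsilon^2}$ is at least $c/\varepsilon$. The divided difference formula
for the Hessian of a trace function has only non-negative terms here, so
\[
d^2\Phi[h,h]\ge\frac{c\kappa^2}\varepsilon
\Big|\Big(u,\sum_{i\ge1}(L_i\otimes h_i)v\Big)\Big|^2 .
\]
Put $\tilde u=(1\otimes Q)u$ and $\tilde v=(1\otimes Q)v$. Summation over $h=p_\alpha$
gives
\[
\mathcal H\ge\frac{c\kappa^2}\varepsilon\sum_{i\ge1}
\tr\big(L_i^*\,\tilde u\tilde u^*L_i\,\tilde v\tilde v^*\big).
\]
Take a unit $a\in\CC^n$ and let $x=(a^*\otimes1)v\in\CC^N$. By Lemma \ref{l_net},
$\|x\|\ge c$. The matrix $\im\cG=(1+\tilde H^2)^{-1}$ dominates one half of the
projection onto $(0,v)$. Hence $Q\ge\frac12xx^*$, and
$a^*\tilde v\tilde v^*a=\|Qx\|^2\ge c$. In the same way $\tilde u\tilde u^*\ge c$.
Since some $L_i$ with $i\ge1$ is non-zero, $\mathcal H\ge c\kappa^2/\varepsilon$.
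Markov's inequality and Part 1 finish the proof.\epf

\pf{Theorem \ref{t_det} under Assumption \ref{a_irr}} Let $\eta=N^{-\nu}$. By
Proposition \ref{p_wegner}, the polynomial $p=|\det L(X)|^2$ exceeds $(c\eta)^{2nN}$
with probability at least $1/2$. In particular $L(X)$ is almost surely invertible.

We apply \eqref{f_link} with $Y=\eta I$. We have $N\Lambda(\eta H(s)^{-1})\le C$ by
Lemma \ref{l_exp}, and $|\cE_N(H-\ii\eta)|\le C$ by Lemma \ref{l_scalar} and
Proposition \ref{p_det}. It remains to bound the expectation of
$\Lambda_N=\Lambda(\eta H(X)^{-1})\ge0$.

From $\log(1+x)\le\frac x{1+x}(1+\log(1+x))$ we get
$\Lambda_N\le CF(\eta I)\,(1+\log^+(\eta/\sigma))$. So
$\E\Lambda_N\mathbf 1_\Omega\le C$ by Propositions \ref{p_det} and \ref{p_wegner}. For
the complement of $\Omega$ we use the Carbery--Wright inequality \cite{CW}. For a
polynomial of degree $d$ in Gaussian variables it states that
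$\Pp(|p|\le\varepsilon\E|p|)\le Cd\varepsilon^{1/d}$. In our case $d\le2nN$, which
gives $\E(\log p)^2\le N^C$. Hence $\E\Lambda_N^2\le N^C$ and
$\E\Lambda_N\mathbf 1_{\Omega^c}\le N^Ce^{-cN}$.\epf

\section{Elimination of Assumption \ref{a_irr} and proof of Theorem
\ref{t_main}.}\label{s_end}

\pf{Theorem \ref{t_det}} The determinant $\Delta$ is multiplicative for products of
full matrices, and for block triangular matrices with full diagonal blocks
\cite[Theorem 3.14]{Lu}. By Higman's linearization, $P\oplus I=ELE'$, where $L$ is a
pencil and $E,E'$ are products of unitriangular matrix polynomials. Hence $L$ is full
and $\cE_N(P)=\cE_N(L)$.

We use induction on the size of $L$. For constant $L$ there is nothing to prove, and
the case of Assumption \ref{a_irr} is settled. Otherwise all $L_i$ map some proper
non-zero subspace into a common subspace of the same dimension. After multiplication
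by constant invertible matrices,
\[
L=\begin{pmatrix}L'&*\\0&L''\end{pmatrix}
\]
with square diagonal blocks. They are full, because $L(s)$ and $L(s)^*$ are injective.
Then $\cE_N(L)=\cE_N(L')+\cE_N(L'')$, which completes the induction.\epf

\pf{Theorem \ref{t_main}} Almost sure invertibility of $L(X)$ follows from Theorem
\ref{t_det}. Take the balanced curve of Proposition \ref{p_curve}. By the definition
of $b_t$,
\begin{equation}\label{f_comp}
t^\nu Y_*^{1/2}H^{-1}Y_*^{1/2}=b_t^*\cR_tb_t,\qquad\|b_t\|\le C .
\end{equation}

\textbf{Part 1. Upper bound for the norm.} Let $t=1/N$. For $Y=Y_t$ the three terms
on the right of \eqref{f_link} are bounded, by Proposition \ref{p_curve}, Proposition
\ref{p_det} and Theorem \ref{t_det} respectively. Therefore \eqref{f_comp} gives
\[
\E\log^+\big(N^{-\nu}\|R(X)\|\big)\le C+\E\Lambda(\cR_t(X))\le C .
\]

\textbf{Part 2. Counting the singular values.} We claim that for each $0<t\le1$, with
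probability at least $1-Ce^{-c(Nt)^2}$,
\begin{equation}\label{f_two}
cNt\le\Theta(t^\nu R(X))\le CNt .
\end{equation}
By \eqref{f_comp}, $\Theta(t^\nu R(X))\le CF(Y_t)$. So the upper bound follows from
Proposition \ref{p_local}.

For the lower bound let $Y=t^\nu Y_*+\delta^2Y_t$ with a small fixed $\delta>0$. Both
$Y$ and $\delta Y_t$ lie between $\delta^2Y_t$ and $CY_t$. By Harnack's inequality,
Proposition \ref{p_local} applies to them with $c_\delta t$ in place of $t$. Together
with \eqref{f_tail} it gives, with the required probability,
\[
F(Y)\ge\tfrac12Nf(Y)\ge N\Theta(t^\nu R(s))\ge cNt,\qquad
F(\delta Y_t)\le C\delta^cNt .
\]
Now use \eqref{f_flow} with the factor $J_t\,(b_t,\ \delta I)$ of $Y$. By
\eqref{f_fan} and \eqref{f_comp},
\[
F(Y)\le C\big(\Theta(t^\nu R(X))+F(\delta Y_t)\big).
\]
The constants in the last two displays do not depend on $\delta$. Taking $\delta$
small proves \eqref{f_two}.

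Let $t=K/N$. We apply \eqref{f_two} at $t$ and at $\varepsilon t$. By
\eqref{f_count}, the number of singular values of $R(X)$ above $t^{-\nu}$ lies between
$(c\varepsilon-C\varepsilon^{2\nu})K$ and $CK$. Since $2\nu>1$, a small fixed
$\varepsilon$ gives the second statement of the theorem.

\textbf{Part 3. Lower bound for the norm.} Part 2 shows that
\[
\Pp\big(\|R(X)\|\le N^\nu/x\big)\le C\exp(-cx^{2/\nu}),\qquad 1\le x\le N^\nu .
\]
To finish the proof of \eqref{f_main} it suffices to check that
\begin{equation}\label{f_crude}
\E\log^+\big(1/\|R(X)\|\big)\le C .
\end{equation}
This holds for every rational matrix with $R(s)\ne0$. Indeed, let $aL^{-1}b$ be an
entry of $R$ which is non-zero at $s$. It is invertible in the free field, so the
pencil $\tilde L=\left(\begin{smallmatrix}L&b\\a&0\end{smallmatrix}\right)$ is full.
We have $\|R(X)\|^N\ge|\det\tilde L(X)|/|\det L(X)|$. For both determinants
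$\E\log^+|\det|\le CN$, and then $\E\big|\log|\det|\big|\le CN$ by Theorem
\ref{t_det}. This proves \eqref{f_crude}.\epf

\pf{Corollary \ref{cor_main}} Write $P=P_1P_2$ with matrix polynomials of the smallest
possible inner dimension. By \cite{MSY} this dimension is the von Neumann rank of
$P(s)$. So $P_1(s)$ and $P_2(s)^*$ are injective, and $Q=P_1^*P_1P_2P_2^*$ is full.
Whenever $Q$ is invertible, $R=P_2^*Q^{-1}P_1^*$ is the Moore--Penrose inverse of $P$.
It is the upper right block of the inverse of
\[
\begin{pmatrix}I&-P_2^*&0\\0&Q&-P_1^*\\0&0&I\end{pmatrix}.
\]
Linearizing this matrix, we represent $R$ as a rational matrix whose pencil is
invertible exactly when $Q$ is. The hypothesis on $\mu_{P(s)}$ says that $R(s)$ is
unbounded, and $\sigma_N=\|R(X)\|^{-1}$ almost surely for $N\ge N_0$. The statements on
$\mu_{P(s)}$ and $\sigma_N$ are now \eqref{f_nu} and \eqref{f_main}. Finally,
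$\E\big|\log\|P(X)\|\big|\le C$, by $\E\|P(X)\|\le C$ and by \eqref{f_crude} applied
to $P$. This gives the formula for the condition number.\epf

\end{document}
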